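# Exact Recovery with a Learned Transformed Tensor Nuclear Norm from a Nearly Linear Number of Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive tensor nuclear norm (ATNN) model of [1] minimizes over a tensor and a column-orthogonal transform simultaneously. For $n\times n\times d$ tensors of tubal rank $R$, exact completion from about $Rnd$ entries is claimed there. We show that this claim needs a further hypothesis. We then prove a much smaller sample bound when the singular subspaces of the transformed slices are nearly orthogonal, as they are in the random model of [1]. For bounded ranks and coherence, $d\le n$ and condition number $\kappa$, every global minimizer recovers both the tensor and the transform from $n\sqrt{\min(\kappa,d)}$ entries, up to logarithms. With gross errors the count is $n\sqrt d$. Both orders are sharp for the model.

## 1 Introduction

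Videos and spectral images often have low-rank frontal slices after a transform along the third mode. For the Fourier transform, exact tensor completion (TC) was proved by Zhang and Aeron [3], and exact tensor robust principal component analysis (TRPCA) by Lu et al. [4]. Song, Ng and Zhang [5] treated any known unitary transform. If only $r$ transformed slices are nonzero, their bound is about $Rrn$ entries.

A good transform is rarely known in advance. Kong, Lu and Lin [6] proposed optimizing it, and the ATNN models [1, 2] learn a column-orthogonal matrix (COM). Theorems 2 and 3 of [1] assert exact recovery for the joint nonconvex problem. Their proof uses the statement that two COMs of equal size differ by an orthogonal right factor, which is false for non-square COMs. It then treats the learned COM as independent of the sample.

**Table 1:** Guarantees for $d\le n$ and bounded ranks and coherence, ignoring logarithms.

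| Result | Transform | Entries for TC | Corrupted fraction |
|---|---|---|---|
| [3, 4] | Fourier | $nd$ | small constant |
| [5] | known unitary | $n$ | – |
| [7], for $d=n$ | none | $n^{3/2}$ | – |
| [1], as claimed | learned | $nd$ | small constant |
| This paper | learned | $n\sqrt{\min(\kappa,d)}$ | $1-o(1)$ for random signs |

This paper answers three questions about the joint problem.

1) **Is incoherence enough?** No. Both theorems of [1] fail for the learned model at tubal rank one.

2) **How many entries does learning cost?** For nearly orthogonal slices with bounded ranks and condition number, and $d\le n$, the order is the same as with a known transform. The tensor nuclear norm guarantee of Yuan and Zhang [7] requires $n^{3/2}$ entries. The linear bound of Ghadermarzy, Plan and Yılmaz [8] gives only approximate recovery.

3) **Can the bounds be improved?** For bounded ranks and $d\le n$, only by logarithmic factors.

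The proofs borrow the golfing scheme [9, 10], a sign-flipping coupling of Li [11], and the Kahn–Szemerédi counting argument [12], applied to tensors in [13, 14]. Certificates that interpolate the components of a tensor appear in [15, 16]. The main additional step is to trim a competing solution in all three modes and pay for the trimming out of its objective value. Trimming is familiar from algorithms [17], but here it occurs only in the analysis.

## 2 Notations and Preliminaries

### 2.1 Notations

Tensors are real and of size $n\times n\times d$, so $d$ is the $n_3$ of [1]. The tensor $M\otimes z$ has frontal slices $z(t)M$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the matrix nuclear norm, and $|A|_{2,\infty}$ for the largest row norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

The injective norm $\|\mathcal Z\|_{\rm inj}$ is the maximum of $\langle\mathcal Z,xy^T\otimes z\rangle$ over unit vectors. It satisfies $|\langle\mathcal Z,AB^T\otimes z\rangle|\le\|\mathcal Z\|_{\rm inj}|A||B||z|$.

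Put $N=\max(n,d)\ge3$ and $\ell=\log N$. The constants $C,c$ and those in $\lesssim$ are absolute. "W.h.p." means with probability at least $1-N^{-K}$, where $K$ can be made as large as needed by enlarging the constants. We intersect only polynomially many such events.

### 2.2 Adaptive Transformation

The target is
$$\mathcal X_0=\sum_{k=1}^rX_k\otimes\phi_k,\qquad X_k=U_k\Sigma_kV_k^T,\tag{1}$$
with orthonormal $\phi_k\in\mathbb R^d$ and skinny SVDs of ranks between $1$ and $R$. Define
$$s=Rr,\qquad D=n+Rd,\qquad \kappa=\frac{R\max_k\|X_k\|}{\min_k\|X_k\|_*}.$$
If all ranks equal $R$, then $\kappa$ is at most the ratio of the largest to the smallest singular value in (1).

## 3 Recovery by ATNN Minimization

### 3.1 Models

The observed set is $\Omega\sim\mathrm{Ber}(p)$, with expected size $m=pn^2d$. Fix $r_3$ with $r\le r_3\le d$. A *candidate* consists of matrices $M_1,\dots,M_{r_3}$ and a COM $[\psi_1,\dots,\psi_{r_3}]$. It represents $\mathcal X=\sum_kM_k\otimes\psi_k$. Minimizing over all candidates gives
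$$\begin{aligned}
\text{(TRPCA)}:\quad&\min\ \sum_k\|M_k\|_*+\lambda\|\mathcal P_\Omega(\mathcal X_0+\mathcal E_0-\mathcal X)\|_1,\\
\text{(TC)}:\quad&\min\ \sum_k\|M_k\|_*\quad\text{s.t. }\mathcal P_\Omega\mathcal X=\mathcal P_\Omega\mathcal X_0 .
\end{aligned}\tag{2}$$
This is model (13) of [1], with its misprinted "max" read as "min" and with missing entries also allowed in TRPCA. The learned COM may be arbitrarily coherent.

A model is *exact* if, in every global minimizer, the pairs $(M_k,\psi_k)$ with $M_k\ne0$ are the pairs $(X_k,\phi_k)$, up to order and a common sign in each pair.

### 3.2 Incoherence Conditions

Let $U=[U_1,\dots,U_r]$ and $\tilde U=U(U^TU)^{-1}=[\tilde U_1,\dots,\tilde U_r]$, and define $V,\tilde V$ likewise. Set
$$G_k=U_kV_k^T-(U_k-\tilde U_k)(V_k-\tilde V_k)^T,\qquad \mathcal G=\sum_kG_k\otimes\phi_k .$$
For exactly orthogonal subspaces, $\mathcal G$ is the usual sign tensor $\mathcal U*_L\mathcal V^T$.

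**Definition 1.** The tensor (1) is *$\mu$-incoherent with separated slices*, where $\mu\ge1$, if for all $k$

- (a) $\|U^TU-I\|\le\eta$ and $\|V^TV-I\|\le\eta$, where $\eta=1/50$;
- (b) $|U_k|_{2,\infty},|V_k|_{2,\infty}\le\sqrt{\mu R/n}$ and $\|\phi_k\|_\infty\le\sqrt{\mu/d}$;
- (c) $\|G_k\|_\infty\le\sqrt{\mu R}/n$ and $\|\mathcal G\|_\infty\le b:=\mu\sqrt{s/(n^2d)}$.

The next statement covers the distribution simulated in [1, Section 4.1].

**Proposition 1.** Let $X_k=P_kQ_k^T$ with independent standard Gaussian $n\times R$ factors, and let $[\phi_1,\dots,\phi_r]$ be an independent uniform COM. If $Rr\le cn$, then Definition 1 holds with $\mu=C\ell^2$, and $\kappa\le2$, with probability at least $1-N^{-10}-Ce^{-cn}$.

### 3.3 Main Results

**Theorem 1 (TRPCA).** Let $\mathcal X_0$ satisfy Definition 1. Corrupt each observed entry independently with probability $\rho$, with arbitrary magnitudes. Put $\gamma=1-\rho$ if the signs are independent and symmetric, and $\gamma=1-2\rho$ if they are prescribed in advance. Suppose $\gamma>0$ and
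$$m\ge C\mu^2\ell^6\Big(\frac{sD}{\gamma^2}+\frac{n\sqrt{sd}}{\gamma}\Big),\qquad\lambda=\frac{c}{\ell^2(1+\sqrt{pN})}.\tag{3}$$
Then (TRPCA) is exact with probability at least $1-N^{-10}$.

**Theorem 2 (TC).** Let $\mathcal X_0$ satisfy Definition 1. Then (TC) is exact with probability at least $1-N^{-10}$ in each of the following cases:

- (i) $r_3=r$ and $m\ge C\mu^2\ell^5\big(sD+\sqrt{\kappa r^{3/2}s\,nN}\big)$;
- (ii) $r_3\ge r$ and $m\ge C\mu^2\ell^5\big(sD+n\sqrt{sd}\big)$.

Say that a model *fails* if no minimizer represents $\mathcal X_0$.

**Theorem 3 (Lower bounds).**

- (i) For $d=r_3=4$ and every $n\ge2$, some tensor of tubal rank one satisfies the incoherence conditions of [1] with $\mu=4$, yet (TC) fails with probability at least $1-p$. For $p=1$ and $\mathcal E_0=0$, (TRPCA) fails for every $\lambda<1$. Here the joint condition of [1] is read in the entrywise norm, as in its proofs.
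- (ii) Let $n$ be even, $d\ge8$ a multiple of $4$, and $\kappa\ge8$. Some tensor with $R=1$, $r=r_3=2$ and condition number $\kappa$ satisfies Definition 1 with $\mu=2$, yet (TC) fails with probability at least $0.8$ whenever $m\le n\sqrt{\min(\kappa,d)}/200$. For $r=1$ and $r_3=2$, the same holds whenever $m\le n\sqrt d/200$.
- (iii) Let $\mathcal X_0$ satisfy Definition 1 with every $\Sigma_k=I_R$, and let $m\le n\sqrt{sd}/20$. With probability at least $0.9$, one observed error of magnitude at least $s$ makes (TRPCA) fail for all $\lambda>0$.

**Remark 1.** Ignore logarithms and $\mu$. The bound in Theorem 2(ii) is the count $Rnd$ of [1] multiplied by
$$\frac rd+\frac sn+\sqrt{\frac r{Rd}}.$$
If all ranks equal $R$, each term is at most one. This quantifies the benefit of a small mode-3 rank, which [1] leaves open. When $\kappa\sqrt r\lesssim R\lesssim n/d$, the bound in Theorem 2(i) is $Rrn$, the order of the number of parameters.

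**Remark 2.** For $p=1$, Theorem 1 allows $\gamma$ as small as $\sqrt{sD/(n^2d)}$, up to logarithms and $\mu$. Dense error correction, known for matrices [18], therefore survives learning the transform.

## 4 Conclusion

For separated slices, the ATNN model identifies the tensor and its transform from far fewer entries than was claimed in [1]. For bounded ranks and $d\le n$, its worst-case completion threshold is $n\sqrt{\min(\kappa,d)}$ up to logarithms. A surplus column or a gross error raises the threshold to $n\sqrt d$.

**Limitations.** Definition 1 is more restrictive than the hypothesis of [1]. Some restriction is unavoidable by Theorem 3(i), but ours need not be the weakest. The powers of $\mu$ and $\ell$ exceed those claimed in [1], and the dependence on growing ranks is not shown to be optimal in every regime. The theorems concern global minimizers and do not show that ADMM finds one.

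---

# Supplementary Material

## A Notations and Preliminaries

### A.1 Tangent Space and Atoms

Let $T_k=\{U_kP^T+QV_k^T\}$, let $S=\{\sum_jU_jC_jV_j^T\}$, and put
$$T=\sum_kT_k\otimes\phi_k+S\otimes\mathbb R^d,\qquad \chi=b^2D .$$
Then $\mathcal X_0\in T$ and $p/\chi=m/(\mu^2sD)$.

An *atom* is a triple $(A,B,z)$ with $|A|,|B|,|z|\le1$, representing $AB^T\otimes z$. Its *index* is a $j$ maximizing $|\langle z,\phi_j\rangle|$. Let $A_0=U_jU_j^TA$, $B_0=V_jV_j^TB$ and $z_0=\langle z,\phi_j\rangle\phi_j$. Write $A'=A-A_0$, $B'=B-B_0$ and $z'=z-z_0$, and define
$$\Delta=|A'|^2+|B'|^2+|z'|^2\le3,\qquad h=\max(|A|_{2,\infty},|B|_{2,\infty},\|z\|_\infty).$$
We have
$$AB^T\otimes z=\big[A_0B_0^T\otimes z+(A'B_0^T+A_0B'^T)\otimes z_0\big]+\mathcal R,\tag{4}$$
$$\mathcal R=A'B'^T\otimes z+(A'B_0^T+A_0B'^T)\otimes z'.$$
The bracket lies in $T$, and $|\langle\mathcal Z,\mathcal R\rangle|\le\|\mathcal Z\|_{\rm inj}\Delta$ for every $\mathcal Z$.

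**Lemma 1.** For $J\subseteq[r]$ let $\mathcal G_J=\sum_{k\in J}G_k\otimes\phi_k$. Every atom satisfies
$$\langle\mathcal G_J,AB^T\otimes z\rangle\le1_{j\in J}\,\frac{|A_0|^2+|B_0|^2+|z_0|^2}3+0.32\,\Delta .$$
In particular, $\langle\mathcal G,AB^T\otimes z\rangle\le(|A|^2+|B|^2+|z|^2)/3-\Delta/100$.

**Proof.** From $\tilde U^TU=\tilde V^TV=I$ we get $G_jV_j=U_j$ and $G_j^TU_j=V_j$. For $k\ne j$ we get
$$G_kV_j=\tilde U_kV_k^TV_j,\qquad G_k^TU_j=\tilde V_kU_k^TU_j,\qquad U_j^TG_kV_j=0.$$
Put $\zeta_k=\langle z,\phi_k\rangle$. The bracket in (4) contributes $1_{j\in J}\zeta_j\langle U_j^TA,V_j^TB\rangle$. This is at most the first term, by AM–GM and because all norms are at most one.

Let $\zeta'=\max_{k\neq j}|\zeta_k|\le\min(|z'|,2^{-1/2})$, with $\zeta'=0$ if $r=1$. We have $U_j^TA'=0$ and $\|U-\tilde U\|,\|V-\tilde V\|\le\eta/\sqrt{1-\eta}$. Cauchy–Schwarz therefore gives
$$\langle\mathcal G_J,A'B'^T\otimes z\rangle\le\Big((1+\eta)\zeta'+\frac{\eta^2}{1-\eta}\Big)|A'||B'|.$$
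By AM–GM, $\zeta'|A'||B'|\le2^{-1/6}\Delta/3$. Next,
$$\langle\mathcal G_J,A'B_0^T\otimes z'\rangle=\sum_{k\in J\setminus\{j\}}\zeta_k\langle\tilde U_k^TA',V_k^TB_0\rangle\le\frac{\eta}{\sqrt{1-\eta}}|A'||z'|,$$
and the last term is symmetric. Since $(|A'|+|B'|)|z'|\le\Delta/\sqrt2$, the contribution of $\mathcal R$ is at most
$$\Big(\frac{(1+\eta)2^{-1/6}}3+\frac{\eta^2}{2(1-\eta)}+\frac{\eta}{\sqrt{2(1-\eta)}}\Big)\Delta\le0.32\,\Delta.\qquad∎$$

Given a candidate, put $t_k=\|M_k\|_*$ and $F=\sum_kt_k$. Also put $F_0=\sum_k\|X_k\|_*=\langle\mathcal G,\mathcal X_0\rangle$. For $t_k>0$, the SVD gives $M_k=t_kA_kB_k^T$ with $|A_k|=|B_k|=1$, so $(A_k,B_k,\psi_k)$ is an atom. Let $\delta=\sum_kt_k\Delta_k$.

If $\mathcal W-\mathcal G\perp T$ and $\|\mathcal W-\mathcal G\|_{\rm inj}\le1/200$, then Lemma 1 and (4) give
$$\langle\mathcal W,\mathcal X-\mathcal X_0\rangle\le F-F_0-\delta/200.\tag{5}$$
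Taking $\mathcal W=\mathcal G$ shows that every representation of $\mathcal X_0$ has $F\ge F_0$.

We also use the following observation.

**(★)** Suppose $\delta=0$ and $\mathcal P_\Gamma(\mathcal X-\mathcal X_0)=0$, where $\mathcal P_\Gamma$ is injective on $T$. Then the candidate is (1), up to order and signs.

Indeed, $\delta=0$ gives $\mathcal X\in T$, hence $\mathcal X=\mathcal X_0$. It also gives $\psi_k=\pm\phi_{j(k)}$ whenever $t_k>0$. These indices are distinct by orthogonality, which determines the $M_k$.

### A.2 Some Lemmas

The following lemmas are proved in Section D.

**Lemma 2.** Every coordinate tensor $\mathfrak e$ satisfies $|\mathcal P_T\mathfrak e|^2\lesssim\chi$.

**Lemma 3.** Let $\Gamma\sim\mathrm{Ber}(q)$, let $\mathcal Z$ be fixed with $\|\mathcal Z\|_\infty\le1$, and put $\Xi=\mathcal P_\Gamma\mathcal Z-q\mathcal Z$ and $\bar q=q+\chi\ell$. W.h.p.:

- (a) $\|\mathcal P_T(\mathcal P_\Gamma-q)\mathcal P_T\|\lesssim\sqrt{\bar q\chi\ell}$ and $\|\mathcal P_T\Xi\|_\infty\lesssim\sqrt{\bar q\chi\ell}$;
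- (b) $\|\mathcal P_T\Xi\|_{\rm inj}\lesssim\sqrt{\bar qN}$;
- (c) $\|\Xi\|_{\rm inj}\lesssim\ell^2(\sqrt{qN}+1)$;
- (d) $|\langle\Xi,\mathcal R\rangle|\lesssim\ell^2(\sqrt{\bar qD}+h)\Delta$ for all atoms simultaneously.

**Lemma 4 (Golfing).** Let $\Gamma\sim\mathrm{Ber}(p')$ with $p'\ge C\chi\ell^2$, and let $\mathcal Z$ be fixed with $\|\mathcal Z\|_\infty\le\zeta$. W.h.p. $\mathcal P_\Gamma$ is injective on $T$, and some $\mathcal W$ supported on $\Gamma$ satisfies $\mathcal W-\mathcal Z\perp T$ and
$$\|\mathcal W\|_\infty\lesssim\frac{\zeta\ell}{p'},\qquad\|\mathcal W-\mathcal Z\|_{\rm inj}\lesssim\zeta\Big(\sqrt{\frac{\ell^5N}{p'}}+\frac{\ell^3}{p'}\Big),\tag{6}$$
$$|\langle\mathcal W-\mathcal Z,AB^T\otimes z\rangle|\lesssim\zeta\Big(\sqrt{\frac{\ell^5D}{p'}}+\frac{\ell^3h}{p'}\Big)\Delta\quad\text{for all atoms.}\tag{7}$$

## B Proof of Exact Recovery for the TRPCA Model

### B.1 Dual Certificates

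**Lemma 5.** Suppose $\Gamma\subseteq\Omega$ is uncorrupted and $\mathcal P_\Gamma$ is injective on $T$. Suppose $\mathcal W$ is supported on $\Omega$, equals $\lambda\,\mathrm{sgn}(\mathcal E_0)$ on the corrupted entries, and satisfies
$$\mathcal W-\mathcal G\perp T,\quad\|\mathcal W-\mathcal G\|_{\rm inj}\le\tfrac1{200},\quad\|\mathcal W\|_\infty\le\lambda,\quad\|\mathcal P_\Gamma\mathcal W\|_\infty\le\tfrac\lambda2 .$$
Then (TRPCA) is exact.

**Proof.** Put $\mathcal H=\mathcal X-\mathcal X_0$. Comparing entry by entry,
$$\lambda\|\mathcal P_\Omega(\mathcal E_0-\mathcal H)\|_1\ge\lambda\|\mathcal E_0\|_1-\langle\mathcal W,\mathcal H\rangle+\tfrac\lambda2\|\mathcal P_\Gamma\mathcal H\|_1 .$$
By (5), the objective exceeds that of (1) by at least $\delta/200+\frac\lambda2\|\mathcal P_\Gamma\mathcal H\|_1$. Now apply (★). ∎

### B.2 Construction of the Certificate

Put $p'=\gamma p$ and choose $p''\le p$ with $(1-p')(1-p'')=1-p$. Draw $\Gamma\sim\mathrm{Ber}(p')$. Independently draw $\mathcal S$ with independent entries, equal to $\pm1$ with probability $p''/2$ each and to $0$ otherwise. Let $\Omega=\Gamma\cup\operatorname{supp}\mathcal S$.

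For random signs, corrupt $\operatorname{supp}\mathcal S\setminus\Gamma$ with the signs of $\mathcal S$. For prescribed signs, corrupt the entries outside $\Gamma$ where $\mathcal S$ has the prescribed sign. In both cases an entry is corrupted with probability $p\rho$, so this reproduces the model of Theorem 1.

The tensor $\mathcal S$ is a difference of two centred $\mathrm{Ber}(p''/2)$ indicator tensors. Lemma 3, applied to each, gives
$$\|\mathcal P_T\mathcal S\|_\infty\lesssim\sqrt{p\chi\ell},\qquad\lambda\|\mathcal P_{T^\perp}\mathcal S\|_{\rm inj}\lesssim\lambda\ell^2(1+\sqrt{pN})=c.$$
Fix $c$ so that $\lambda\|\mathcal P_{T^\perp}\mathcal S\|_{\rm inj}\le1/400$.

Let $\mathcal Z=\mathcal G-\lambda\mathcal P_T\mathcal S$, which is independent of $\Gamma$. Condition (3) gives $\gamma^2p\ge C\chi\ell^6$ and $\gamma p\ge Cb\ell^6$. Since $b^2N\le\chi$,
$$\|\mathcal Z\|_\infty/\lambda\lesssim c^{-1}\ell^2(b+\sqrt{p\chi})+\sqrt{p\chi\ell}\le\epsilon p'/\ell,$$
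where $\epsilon\to0$ as $C\to\infty$.

Lemma 4 now gives $\mathcal W'$ supported on $\Gamma$ with $\mathcal W'-\mathcal Z\perp T$. For large $C$, (6) yields $\|\mathcal W'\|_\infty\le\lambda/2$ and $\|\mathcal W'-\mathcal Z\|_{\rm inj}\le1/400$. Hence
$$\lambda\mathcal S+\mathcal W'-\mathcal G=\lambda\mathcal P_{T^\perp}\mathcal S+(\mathcal W'-\mathcal Z)$$
is orthogonal to $T$ and has injective norm at most $1/200$.

Following [11], let $\tilde{\mathcal S}$ be $\mathcal S$ with its signs reversed on $\Gamma$. The pair $(\Gamma,\tilde{\mathcal S})$ has the same law as $(\Gamma,\mathcal S)$, so w.h.p. it admits a corresponding $\tilde{\mathcal W}'$. The average
$$\mathcal W=\tfrac12(\lambda\mathcal S+\mathcal W'+\lambda\tilde{\mathcal S}+\tilde{\mathcal W}')$$
equals $\lambda\mathcal S$ outside $\Gamma$ and is bounded by $\lambda/2$ on $\Gamma$. It satisfies Lemma 5, which proves Theorem 1. ∎

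## C Proof of Exact Recovery for the TC Model

Consider any feasible candidate with $F\le F_0$. The events used below do not depend on the candidate.

In case (ii), Lemma 4 with $\mathcal Z=\mathcal G$ and $\Gamma=\Omega$ gives $\|\mathcal W-\mathcal G\|_{\rm inj}\le1/200$. The left side of (5) vanishes, so $\delta=0$ and (★) applies. The rest of this section treats case (i).

**Step 1: Certificates.** Apply Lemma 4 on $\Omega$ to $\mathcal G$, obtaining $\mathcal W$. Apply it also to each $G_j\otimes\phi_j$, with $\zeta=b/\sqrt r$, obtaining $\mathcal W_j$. By (7), all atoms satisfy
$$|\langle\mathcal W-\mathcal G,AB^T\otimes z\rangle|\le(\tfrac1{400}+\theta h)\Delta,\qquad\theta=C_1\ell^3b/p.\tag{8}$$
The same bound divided by $\sqrt r$ holds for each $\mathcal W_j-G_j\otimes\phi_j$.

Let $\sigma=\max_k\|X_k\|$ and $n_-=\min(n,d)$. By Definition 1, horizontal and lateral slices of $\mathcal X_0$ have Frobenius norm at most $\sigma\sqrt{\mu s/n}$, and frontal slices at most $2\sigma\sqrt{\mu s/d}$. Also $\|\mathcal X_0\|_\infty\le\sigma\mu^{3/2}s/(n\sqrt d)$.

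By Cauchy–Schwarz and the Chernoff bound stated in Section D, w.h.p. every slice of $\mathcal P_\Omega\mathcal X_0$, in each direction, has $\ell_1$ norm
$$\lesssim p\sigma\sqrt{\mu s}\,\frac{n\sqrt d}{n_-}+\ell\|\mathcal X_0\|_\infty\lesssim p\sigma\sqrt{\mu s}\,\frac{n\sqrt d}{n_-}.$$
The last step uses $m\ge\ell\mu\sqrt s\,n_-$.

Put $\beta^2=C_2\ell\mu^2s\sigma/n_-$ with $C_2$ large, and let $\circ$ denote the entrywise product. By (6),
$$\text{every slice of }\mathcal W\circ\mathcal X_0\text{ and of }\sqrt r\,\mathcal W_j\circ\mathcal X_0\text{ has }\ell_1\text{ norm at most }\beta^2/6.\tag{9}$$

Let $\tau=\frac12\min_k\|X_k\|_*=R\sigma/(2\kappa)$ and $\varepsilon=\theta\beta/\sqrt\tau$. Since $nd=n_-N$,
$$\varepsilon^2\sqrt r\lesssim\ell^7\mu^4\kappa r^{3/2}s\,nN/m^2 .$$
For $C$ large in (i), we therefore have $\varepsilon^2\sqrt r\le10^{-6}$.

**Step 2: Trimming.** For the atoms of the candidate, define
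$$y^{(1)}_i=\sum_kt_k|A_k(i,:)|^2,\qquad y^{(2)}_i=\sum_kt_k|B_k(i,:)|^2,\qquad y^{(3)}_i=\sum_kt_k\psi_k(i)^2 .$$
Let $\alpha^{(a)}_i=\min\big(1,\beta/\sqrt{y^{(a)}_i}\big)$. Multiply row $i$ of every $A_k$, $B_k$ and $\psi_k$ by $\alpha_i^{(1)}$, $\alpha_i^{(2)}$ and $\alpha_i^{(3)}$, respectively.

From now on, $j(k)$, $\Delta_k$, $h_k$ and $\delta$ refer to these trimmed atoms, with the original weights $t_k$. By construction, $h_k\le\beta/\sqrt{t_k}$. The trimmed atoms represent $\omega\circ\mathcal X$, where $\omega_{i_1i_2i_3}=\alpha^{(1)}_{i_1}\alpha^{(2)}_{i_2}\alpha^{(3)}_{i_3}$.

Trimming lowers the weighted sum of squared factor norms from $3F$ to $3F-\Lambda$, where
$$\Lambda=\sum_{a,i}\big(1-(\alpha_i^{(a)})^2\big)y_i^{(a)}\ge\beta^2\sum_{a,i}(1-\alpha_i^{(a)}).$$
Lemma 1 then gives
$$\langle\mathcal G,\omega\circ\mathcal X\rangle\le F-\Lambda/3-\delta/100.\tag{10}$$

The tensors $\omega\circ\mathcal X$ and $\omega\circ\mathcal X_0$ agree on $\Omega$. Moreover, $1-\omega_{i_1i_2i_3}\le\sum_a(1-\alpha^{(a)}_{i_a})$. Thus (9) and $\mathcal X_0\in T$ imply
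$$\langle\mathcal W,\omega\circ\mathcal X\rangle\ge F_0-\frac\Lambda6,\qquad\langle\mathcal W_j,\omega\circ\mathcal X\rangle\ge\|X_j\|_*-\frac\Lambda{6\sqrt r}.\tag{11}$$

**Step 3: Only small slices can gain.** Call $k$ *small* if $t_k<\tau$, including $t_k=0$. Let $\nu$ be the number of small $k$. By (8),
$$|\langle\mathcal W-\mathcal G,\omega\circ\mathcal X\rangle|\le\Phi:=\frac\delta{400}+\sum_k\varepsilon\sqrt{\tau t_k}\,\Delta_k .$$
If $k$ is not small, then $\varepsilon\sqrt{\tau t_k}\le t_k/400$. For small $k$, use $\varepsilon\sqrt{\tau t_k}\le t_k/400+100\varepsilon^2\tau$ and $\Delta_k\le3$. This gives $\Phi\le\delta/200+300\varepsilon^2\nu\tau$. Combining it with (10), (11) and $F\le F_0$ yields
$$\frac\Lambda6+\frac\delta{200}\le300\varepsilon^2\nu\tau,\qquad\Phi+\frac\Lambda6\le600\varepsilon^2\nu\tau.\tag{12}$$

**Step 4: No slice is small.** Since $r_3=r$, exactly $r-\nu$ slices are not small. Choose $J\subseteq[r]$ of size $\nu$ containing none of their indices $j(k)$. Lemma 1 gives $\langle\mathcal G_J,\omega\circ\mathcal X\rangle\le\nu\tau+\delta/3$.

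Sum the second inequality of (11) over $J$, and use (8) for each $\mathcal W_j$. By (12) and $\nu\le r$,
$$2\nu\tau\le\nu\tau+\frac\delta3+\frac\nu{\sqrt r}\Big(\Phi+\frac\Lambda6\Big)\le\nu\tau+(20000+600\sqrt r)\varepsilon^2\nu\tau\le1.03\,\nu\tau.$$
Hence $\nu=0$, and (12) gives $\Lambda=\delta=0$. Nothing was trimmed, so (★) proves Theorem 2. ∎

## D Proofs of the Lemmas

We use the following standard facts.

- **Chernoff.** A sum of independent $[0,a]$-valued variables exceeds twice its mean plus $au$ with probability at most $e^{-u}$.
- **Bernstein** [19]. Let $Y_i$ be independent centred $d_1\times d_2$ matrices with $\|Y_i\|\le a$ and $\|\sum\mathbb EY_iY_i^T\|,\|\sum\mathbb EY_i^TY_i\|\le v$. Then $\|\sum Y_i\|\lesssim\sqrt{vu}+au$ with probability at least $1-(d_1+d_2)e^{-u}$.
- **Grothendieck.** If $|\sum K_{ij}x_iy_j|\le1$ for all signs $x_i,y_j$, then $|\sum K_{ij}\langle a_i,b_j\rangle|\le2$ for all vectors of norm at most one.

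### D.1 Proof of Lemma 2

The space $T$ is the orthogonal sum of the spaces $(T_k+S)\otimes\phi_k$ and $S\otimes\{\phi_1,\dots,\phi_r\}^\perp$.

Write $M\in T_k+S$ as $M'+\sum_{j\ne k}U_jC_jV_j^T$ with $M'\in T_k$. Then $C_j=\tilde U_j^TM\tilde V_j$, so $\sum_j|C_j|^2\lesssim|M|^2$ and $|M'|\lesssim|M|$. Definition 1(b) gives
$$\|M\|_\infty^2\lesssim(\mu R/n+\mu^2R^2r/n^2)|M|^2.$$
For $M\in S$, the same argument with all $j$ and $M'=0$ gives only the second term. Since $\sum_k\phi_k(t)^2\le\min(1,\mu r/d)$,
$$|\mathcal P_T\mathfrak e|^2\lesssim\frac{\mu^2s}{nd}+\frac{\mu^2Rs}{n^2}=\chi.\qquad∎$$

### D.2 Proof of Lemma 3

**Proof of (a).** By Lemma 2, Bernstein applies with $a\lesssim\chi$ and $v\lesssim q\chi$, both to the operator and to each entry of $\mathcal P_T\Xi$.

**Proof of (b).** Let $(\tilde\Gamma,\tilde\Xi)$ be an independent copy. Given $\Gamma\triangle\tilde\Gamma$, the entries of $\Xi-\tilde\Xi$ on this set have independent symmetric signs and magnitude at most one. The other entries vanish.

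By (a), w.h.p. $\|\mathcal P_{\Gamma\triangle\tilde\Gamma}\mathcal P_T\|^2\lesssim\bar q$. Conditionally on such a set, Hoeffding's inequality shows that $\langle\Xi-\tilde\Xi,\mathcal P_T\mathcal Y\rangle$ is sub-Gaussian with variance proxy $\lesssim\bar q$ for every unit $\mathcal Y$. A union bound over $1/6$-nets of the three spheres gives $\|\mathcal P_T(\Xi-\tilde\Xi)\|_{\rm inj}\lesssim\sqrt{\bar qN}$ w.h.p.

For fixed unit $\mathcal Y$, Chebyshev gives $|\langle\tilde\Xi,\mathcal P_T\mathcal Y\rangle|\le2\sqrt q$ with probability at least $3/4$. Taking $\mathcal Y$ to be a maximizer for $\mathcal P_T\Xi$ yields
$$\mathbb P\big(\|\mathcal P_T\Xi\|_{\rm inj}>x+2\sqrt q\big)\le\tfrac43\,\mathbb P\big(\|\mathcal P_T(\Xi-\tilde\Xi)\|_{\rm inj}>x\big),$$
which proves (b).

**Proof of (c).** We prove the stronger statement that w.h.p., for all $A,B,z$,
$$|\langle\Xi,AB^T\otimes z\rangle|\lesssim\ell^2\Big(\sqrt{qN}|A||B||z|+|A||B|\|z\|_\infty+|A||B|_{2,\infty}|z|+|A|_{2,\infty}|B||z|\Big).\tag{13}$$

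Consider a product of three nonempty index sets, with sizes $a_1\ge a_2\ge a_3$ in decreasing order. Let $w=a_1a_2a_3$, and let $g$ count the points of $\Gamma$ in the product. Chernoff and a union bound over the sets give, simultaneously for all products,
$$g\lesssim qw+\ell a_1,\qquad g\lesssim qNa_2a_3+\ell a_2 .$$
For the second bound, first enlarge the largest set to its whole range. Since $\min(\ell a_1,qNa_2a_3)\le\sqrt{\ell qNw}$, we obtain
$$g\lesssim qw+\sqrt{\ell qNw}+\ell a_2.$$

Let $x,y,z$ be sign vectors supported on these sets. If $qw\le N$, bound $|\langle\Xi,xy^T\otimes z\rangle|$ by $g+qw$. If $qw>N$, use Bernstein with $u=CN$ and a union bound over at most $3^{3N}$ triples. In both cases,
$$|\langle\Xi,xy^T\otimes z\rangle|\lesssim\sqrt{\ell qN}\,|x||y||z|+\ell\,(|x||y|+|x||z|+|y||z|).$$
By Grothendieck, the same right side bounds $|\langle\Xi,AB^T\otimes z\rangle|$ when $A,B$ have unit rows on the supports of $x,y$ and zero rows elsewhere.

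Write a general $A$ as $\int_0^{|A|_{2,\infty}}A^u\,du$, where $A^u$ normalizes the rows of norm greater than $u$ and deletes the others. If $x_1\ge x_2\ge\cdots$ are the row norms of $A$, then
$$\int|A^u|\,du\le\sum_ix_i/\sqrt i\lesssim\sqrt\ell\,|A|.$$
Decomposing $B$ and $z$ in the same way and integrating proves (13).

**Proof of (d).** Put $h_0=\sqrt{\mu R/n}+\sqrt{\mu/d}$. Then $h_0^2\lesssim\mu D/(nd)\le\chi D\le\bar qD$. For each $j$, consider the matrices
$$\sum_{i,i',t}\Xi_{ii't}\,\phi_j(t)\,e_ie_{i'}^T,\qquad\sum_{i,i',t}\Xi_{ii't}\,e_i\big((V_j^Te_{i'})\otimes e_t\big)^T,$$
and the analogue of the second with the first two modes exchanged and $U_j$ in place of $V_j$. Bernstein applies to each with $a\le h_0$ and $v\le qD$. W.h.p. all their norms are therefore $\lesssim\ell\sqrt{\bar qD}$.

By duality between operator and nuclear norms, the terms $A'B'^T\otimes z_0$, $A'B_0^T\otimes z'$ and $A_0B'^T\otimes z'$ together contribute
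$$\lesssim\ell\sqrt{\bar qD}\,(|A'||B'|+|A'||z'|+|B'||z'|)\le\ell\sqrt{\bar qD}\,\Delta .$$
The remaining term of $\mathcal R$ is $A'B'^T\otimes z'$. Each of $|A'|_{2,\infty}$, $|B'|_{2,\infty}$ and $\|z'\|_\infty$ is at most $h+h_0$. By (13), this term contributes $\lesssim\ell^2(\sqrt{qN}+h+h_0)\Delta$. ∎

### D.3 Proof of Lemma 4

Write $\Gamma$ as a union of $i_0=\lceil3\ell\rceil$ independent $\mathrm{Ber}(q)$ sets $\Gamma_i$, where $q\ge p'/i_0$. Then $q/(\chi\ell)$ exceeds a large constant. Set $\mathcal Z_0=\mathcal Z$ and
$$\Xi_i=\mathcal P_{\Gamma_i}\mathcal Z_{i-1}-q\mathcal Z_{i-1},\qquad\mathcal Z_i=-q^{-1}\mathcal P_T\Xi_i .$$
Apply Lemma 3 conditionally at each step. Part (a) gives $\|\mathcal Z_i\|_\infty\le2^{-i}\zeta$, so $|\mathcal Z_{i_0}|\le\zeta$.

Part (a) also gives $\mathcal P_T\mathcal P_{\Gamma_1}\mathcal P_T\succeq\frac q2\mathcal P_T$, which proves injectivity. By least squares, it also provides $\mathcal W_*$ supported on $\Gamma_1$ with $\mathcal P_T\mathcal W_*=\mathcal Z_{i_0}$ and $|\mathcal W_*|\le\zeta\sqrt{2/q}$.

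Define $\mathcal W=\mathcal W_*+q^{-1}\sum_i\mathcal P_{\Gamma_i}\mathcal Z_{i-1}$. Then $\|\mathcal W\|_\infty\lesssim\zeta/q$ and
$$\mathcal W-\mathcal Z=\mathcal P_{T^\perp}\mathcal W_*+q^{-1}\sum_i\mathcal P_{T^\perp}\Xi_i .$$
Summing Lemma 3(b,c) with the weights $2^{1-i}\zeta$ gives (6). By (4), this tensor pairs only with the part $\mathcal R$ of an atom. Summing Lemma 3(b,d) therefore gives (7). ∎

## E Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3(i).** Let $u=(0,1,\dots,1)^T/\sqrt n$ and $v=e_1/\sqrt n$, and set
$$\mathcal X_0=\sum_{a,a'\in\{\pm1\}}(u+av)(u+a'v)^T\otimes\tfrac12(1,a,a',aa').$$
The transformed slices have rank one, and their singular vectors have entries $\pm1/\sqrt n$. The conditions of [1] thus hold with $\mu=4$.

The frontal slices of $\mathcal X_0$ are $2uu^T$, $2vu^T$, $2uv^T$ and $2vv^T$. They have rank one and are mutually orthogonal. Every representation costs at least the nuclear norm of the mode-3 unfolding, which is the sum of their Frobenius norms. The identity transform attains this value.

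The last slice consists of the single entry $2/n$ at $(1,1,4)$, and deleting it saves $2/n$. Deletion is feasible in (TC) when that entry is unobserved. In (TRPCA) it costs only $2\lambda/n$. ∎

**Proof of Theorem 3(ii).** Take orthogonal $u_1,u_2$ with entries $\pm1/\sqrt n$, and set $X_1=u_1u_1^T$ and $X_2=\kappa^{-1}u_2u_2^T$. Let $\phi_1=\mathbf 1/\sqrt d$. Let $\phi_2$ vanish on the first $d/2$ coordinates and have entries $\pm\sqrt{2/d}$ with sum zero on the rest. Definition 1 holds with $\mu=2$. Setting $\kappa=\infty$ in this construction gives the case $r=1$.

Let $I$ consist of the first $\lfloor2d/\kappa\rfloor+1$ coordinates, and put $a=\#I/d$. Then $2/\kappa\le a\le3/\min(\kappa,d)<1/2$, and $m\sqrt a/n\le\sqrt3/200$.

The expected number of tubes with an observation in $I$ and a second observation is at most $am^2/n^2<10^{-4}$. By Markov's inequality, with probability at least $0.8$ there is no such tube and the slices in $I$ contain at most $10am$ observations.

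On this event, let $H$ equal $\sqrt{2a}X_1-\sqrt2X_2$ at the positions of the tubes observed in $I$, and zero elsewhere. Consider
$$M_1=\sqrt{1-a}\,X_1,\qquad\psi_1=\frac{\mathbf 1_{I^c}}{\sqrt{(1-a)d}},$$
$$M_2=\sqrt2X_2+H,\qquad\psi_2=\frac1{\sqrt2}\Big(\phi_2+\frac{\mathbf 1_I}{\sqrt{ad}}\Big).$$
The columns are orthonormal, and substitution shows that every observation is matched. Moreover,
$$\|H\|_*\le\|H\|_1\le10am\cdot\frac{2\sqrt a}{n}\le0.18a.$$
Therefore $F-F_0\le-a/2+(\sqrt2-1)a/2+0.18a<0$. Every representation of $\mathcal X_0$ costs at least $F_0$, so (TC) fails. ∎

**Proof of Theorem 3(iii).** Here $F_0=s$, and $\mathbb E\|\mathcal P_\Omega\mathcal X_0\|_1\le pn\sqrt{sd}\le s/20$. So $\|\mathcal P_\Omega\mathcal X_0\|_1\le s/2$ with probability at least $0.9$.

Every representation of $\mathcal X_0$ has objective at least $s+\lambda\|\mathcal E_0\|_1$. If $\lambda<2$, the zero tensor does better. If $\lambda\ge2$, let $\mathcal X$ consist of the single error of magnitude $a\ge s$. Its objective is at most
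$$a+\lambda(\|\mathcal E_0\|_1-a+s/2)\le\lambda\|\mathcal E_0\|_1.\qquad∎$$

**Proof of Proposition 1.** An $n\times s$ standard Gaussian matrix has singular values within $\sqrt s+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$ [20, Corollary 5.35]. Thus, except with probability $Ce^{-cn}$, the matrices $[P_1,\dots,P_r]/\sqrt n$ and $[Q_1,\dots,Q_r]/\sqrt n$ have singular values within $10^{-3}$ of one. The same then holds for their blocks. Up to an orthogonal right factor, $U_k=P_k(P_k^TP_k)^{-1/2}$, and similarly for $V_k$. This gives Definition 1(a) and $\kappa\le2$.

For a fixed matrix $M$ and a uniform unit vector $x\in\mathbb R^n$, concentration on the sphere gives $|Mx|\lesssim\sqrt{\ell/n}\,|M|$ w.h.p. In the same way, $\|\phi_k\|_\infty\lesssim\sqrt{\ell/d}$. By (a), $|G_k|\lesssim\sqrt R$, and each frontal slice of $\mathcal G$ has Frobenius norm $\lesssim\sqrt{s\ell/d}$.

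The law is unchanged if every $X_k$ is replaced by $O_1X_kO_2^T$, where $O_1,O_2$ are independent uniform orthogonal matrices. This replaces $U_k$, $V_k$ and $G_k$ by $O_1U_k$, $O_2V_k$ and $O_1G_kO_2^T$. One application of the spherical bound gives (b), and two applications give (c), with $\mu=C\ell^2$. ∎
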